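\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\oper}{\mathcal{E}}
\newcommand{\vme}{v^{\mathrm{ME}}}
\newcommand{\vce}{v^{\mathrm{CE}}}
\newcommand{\seq}{\mathrm{Seq}}
\newcommand{\ii}{\mathrm{i}}
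\newcommand{\one}{\mathbf{1}}

\title{Energy inequalities for marginal feature explanations under partition trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional game-theoretic explanations obey an energy inequality: their squared norms add up to at most the variance of the model. We ask for which game values the marginal explanations obey such an inequality, with a constant that depends on the strength of the feature dependencies but not on the number $n$ of features. We prove that the recursive Owen value does, for every partition tree. The constant is the largest odds ratio across the coalitions that the tree uses, and it is sharp up to a universal factor. Unlike in the conditional case, the inequality cannot be obtained one feature order at a time. For a fixed order and densities within $1\pm\epsilon$ of a product measure, the worst constant is of exact order $1+\epsilon^2\log n$. Finally, for weakly coupled Markov random fields of bounded degree, we determine the logarithm of the constant of every tree up to constants, and show that the optimum is governed by the tree-depth of the dependency graph. On a Markov chain, the Shapley value, the best Owen value and the best recursive Owen value have constants $e^{\Theta(n)}$, $e^{\Theta(\sqrt n)}$ and $n^{\Theta(1)}$, respectively.
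\end{abstract}

{\footnotesize {\bf keywords}: ML interpretability, explanation operator, Owen value, weighted inequality, martingale, tree-depth.}

\section{Introduction}

Machine learning models are routinely retrained, and many different models fit the same data equally well. If feature attributions are to be reported to a customer or a patient, then models with nearly the same predictions should receive nearly the same attributions.

Game-theoretic attributions \cite{LL} of a model $f$ with features $X=(X_1,\dots,X_n)$ are obtained by applying a game value $h$ to the conditional or the marginal game,
\[
\vce(S)=\E[f(X)\mid X_S],\qquad \vme(S)=\E[f(X_S,X'_{-S})\mid X],\qquad S\subseteq N=\{1,\dots,n\},
\]
where $X'$ is an independent copy of $X$. Miroshnikov, Kotsiopoulos, Filom and Ravi Kannan \cite{MKFR} treat these attributions as linear operators acting on $f$. For efficient values with non-negative weights they prove the \emph{energy inequality}
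\begin{equation}\label{eq:cond}
\sum_{i=1}^n\|h_i[\vce]\|_{L^2(\PP)}^2\le \Var f(X),
\end{equation}
whatever the law of $X$ \cite[Corollary 3.2 and \S3.3]{MKFR}. Applied to a difference of two models, it says that the whole vector of explanations moves no more than the predictions do. They show that marginal explanations, which are the ones usually computed, can violate this bound. As a remedy they propose to group the features by dependence, using the Owen value or its recursive version along a partition tree.

Their experiments measure the left side of \eqref{eq:cond} for the marginal game. Their estimates under bounded dependence, however, treat one feature at a time, and adding them up costs a factor $n$. This leaves three questions.
\begin{itemize}
\item[$(i)$] Do marginal explanations under a partition tree satisfy an energy inequality whose constant depends only on the strength of the dependencies?
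\item[$(ii)$] Inequality \eqref{eq:cond} holds separately for each order in which the features are revealed. Is the same true of the marginal game, at least for nearly independent features?
\item[$(iii)$] When no groups of features are independent, how much stability can a tree provide for individual features, and which tree provides the most?
\end{itemize}

\noindent{\bf Summary of key technical results.} Let $\Lambda$ be the best constant in the marginal analog of \eqref{eq:cond}.
\begin{itemize}
\item The answer to $(i)$ is yes. For every law and every partition tree $\TT$, the recursive Owen value satisfies $\Lambda\le\theta_\TT$, where $\theta_\TT$ is the largest odds ratio between $X_S$ and $X_{-S}$ over the coalitions $S$ that the value evaluates; see Theorem \ref{thm:energy}. No further factor involves $n$, the depth or the branching of the tree, and $\theta_\TT=1$ under independence. The proof rests on a conservation law for binary trees; see Theorem \ref{thm:cons}.
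\item The answer to $(ii)$ is no. Among laws with density in $[1-\epsilon,1+\epsilon]$ relative to a product measure, the worst constant for a fixed order is $\Theta(1+\epsilon^2\log n)$; see Theorem \ref{thm:order}. On the same laws every tree has $\Lambda\le1+O(\epsilon)$. The logarithm comes from a sharp bilinear inequality for a forward and a backward martingale; see Proposition \ref{prop:bilinear}.
\item For Markov random fields satisfying the hypotheses of \S\ref{sec:mrf}, $\log\Lambda$ is comparable to a combinatorial width of the tree; see Theorem \ref{thm:mrf}. The smallest width is the edge ranking number of the dependency graph; see Corollary \ref{cor:opt}. This answers $(iii)$ for such fields.
\end{itemize}

\noindent{\bf Structure of the paper.} Definitions and earlier work are collected in \S\ref{sec:prelim}. The three questions are answered in \S\ref{sec:trees}, \S\ref{sec:orders} and \S\ref{sec:mrf}, and \S\ref{sec:concl} lists what remains open. The longer proofs are in the appendix.

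\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and hypotheses}

We write $P$ for the law of $X$, $P_S$ for the law of $X_S$, and $Q_S=P_S\otimes P_{-S}$, where $-S=N\setminus S$. Following \cite{MKFR}, we put $r_S=dQ_S/dP$ when this derivative exists. No feature is almost surely constant. Intervals such as $[1,k]$ and $(k,n]$, when used as sets of features, consist of integers. Logarithms are natural unless a base is shown.

The \emph{swap} $\tau_S(x,x')=\big((x'_S,x_{-S}),(x_S,x'_{-S})\big)$ exchanges the coordinates in $S$ between two observations. We have $\tau_S\tau_R=\tau_{S\triangle R}$. The same symbol denotes the pushforward of measures.

\begin{definition}[\bf odds ratio]
Let $\theta_S=\theta_S(X)\in[1,\infty]$ be the least constant with $\tau_S(P\otimes P)\le\theta_S\,P\otimes P$, and $\theta_S=\infty$ if there is none.
\end{definition}

If $P$ has a positive density $p$ relative to a product measure, then
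\[
\theta_S=\operatorname*{ess\,sup}_{x,x'}\frac{p(x'_S,x_{-S})\,p(x_S,x'_{-S})}{p(x)\,p(x')}.
\]
Condition (BG) of \cite{MKFR} asks that $r_S$ be bounded above. Finiteness of $\theta_S$ is its two-sided version.

\begin{lemma}\label{lem:theta}
\begin{itemize}
\item[$(i)$] If $\theta_S<\infty$, then $\tau_S(P\otimes P)\ge\theta_S^{-1}P\otimes P$ and $\theta_S^{-1}\le r_S\le\theta_S$.
\item[$(ii)$] Suppose $P$ has a density with values in $[a,b]\subset(0,\infty)$ relative to a finite measure $\nu=\nu_S\otimes\nu_{-S}$. Then $\theta_S\le(b/a)^2$. The same bound holds if $a\le r_S\le b$.
\end{itemize}
In particular, $\theta_S=1$ if and only if $X_S$ and $X_{-S}$ are independent.
\end{lemma}
\begin{proof}
For $(i)$, apply the involution $\tau_S$ to the defining inequality. Then take first marginals, noting that the first marginal of $\tau_S(P\otimes P)$ is $Q_S$. For $(ii)$, the measure $\nu\otimes\nu$ is $\tau_S$-invariant, so $\tau_S(P\otimes P)\le b^2\,\nu\otimes\nu\le(b/a)^2P\otimes P$. If $a\le r_S\le b$, use $\nu=Q_S$ and the density $1/r_S$.
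\end{proof}

\subsection{Game values and partition trees}

For an order $\pi$ of $N$, let $S_i^\pi$ be the set of predecessors of $i$. A probability distribution on orders defines the \emph{random-order value}
\[
h_i[v]=\E_\pi\big[v(S_i^\pi\cup\{i\})-v(S_i^\pi)\big].
\]
These are the efficient values that weight marginal contributions non-negatively \cite{Weber}. All of them satisfy \eqref{eq:cond}, by orthogonality of martingale differences and Jensen's inequality. The single order $1,2,\dots,n$ gives the \emph{sequential value} $\seq_k[v]=v([1,k])-v([1,k-1])$.

\begin{definition}[\bf energy constant]
For a random-order value $h$, put $\oper_i[f]=h_i[\vme]$. Let $\Lambda(h,X)$ be the least constant, possibly infinite, such that for all bounded Borel $f$
\[
\sum_{i=1}^n\|\oper_i[f]\|_{L^2(\PP)}^2\le\Lambda(h,X)\Var f(X).
\]
\end{definition}

Constants lie in the kernel of $\oper$. Hence, when $\Lambda<\infty$, the operator $\oper$ is well defined on $P$-classes and extends to $L^2(P)$ with norm $\sqrt\Lambda$. A model that depends on one feature shows that $\Lambda\ge1$.

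A \emph{partition tree} $\TT$ is a rooted tree with leaf set $N$ in which every internal node has at least two children. We identify a node with the set of leaves below it. Order the children of each node uniformly at random, independently over nodes. This orders $N$, and the resulting random-order value $Ow^\TT$ is the value of Winter \cite{Winter}, called the recursive Owen value in \cite[Appendix C]{MKFR}. Depth one gives the Shapley value \cite{Shapley}, and depth two gives the Owen value \cite{Owen}.

For a node $A$, let $\cP_A$ be the partition of $N$ whose blocks are $A$, the siblings of $A$, and the siblings of its ancestors. Let $\cU_A$ be the family of unions of blocks other than $A$, including the empty union. For $A=\{i\}$ we write $\cP_i$ and $\cU_i$. The set $S_i^\pi$ always belongs to $\cU_i$, and it is uniform on $\cU_i$ when $\TT$ is binary. The \emph{cuts} and the \emph{odds ratio} of $\TT$ are
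\[
\cC(\TT)=\{S:\ S\text{ is a union of blocks of }\cP_i\text{ for some }i\},\qquad \theta_\TT=\max_{S\in\cC(\TT)}\theta_S.
\]

\subsection{Relevant works on the stability of attributions}\label{sec:works}

The closest results are those of \cite{MKFR}. Summing their Theorem 3.4$(i)$ over the features gives $\Lambda\le n\,(1+2\max_S\|r_S-1\|_\infty)^2$ for the Shapley value. Their Proposition 4.4 bounds individual Owen explanations, with constants that depend on the partition. Lin, Covert and Lee \cite{LCL} bound the change in an attribution vector by $2\sqrt n$ times the uniform distance between the models. They also compare random-order values by their spectral norms as matrices acting on games.

For the Shapley value $\varphi$ a dimension-free estimate is available. Karakulev and Singh \cite[(13)]{KS} prove that $\|\varphi[v]\|_2\le\pi\max_S|v(S)|$ for every game. Their argument, combined with Minkowski's inequality, gives $\Lambda(\varphi,X)\le\pi^2\max_S\|r_S\|_\infty$. They also separate fixed from random orders in a different problem, the $\ell^1$ error of conditional variance importances.

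No such inequality for games holds for the Owen value. Group the players into pairs $\{a_j,b_j\}$, and let $v(S)=1$ if $a_j\in S$ and $b_j\notin S$ for some $j$, and $v(S)=0$ otherwise. Then every Owen value is $\pm\frac12$. A proof for trees must therefore use the structure of the marginal game.

Hierarchical attributions are used, for example, in \cite{BPT,OShap}. Attributions based on prescribed orders are discussed in \cite{Frye,Moehle}.

\section{Marginal explanations under a partition tree}\label{sec:trees}

For observations $x,x'$, consider the baseline game $u_{x,x'}(S)=f(x_S,x'_{-S})$ of \cite{SN}, and put $b_i(x,x')=Ow_i^\TT[u_{x,x'}]$. By linearity, $\oper_i[f]=\E[b_i(X,X')\mid X]$. On a binary tree, these baseline explanations neither gain nor lose more than a factor $\theta_\TT$ of the model's energy.

\begin{theorem}[\bf conservation]\label{thm:cons}
Let $\TT$ be binary, with $\theta_\TT<\infty$. For every bounded Borel $f$,
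\[
\theta_\TT^{-1}\Var f(X)\le\frac12\sum_{i=1}^n\E\big[b_i(X,X')^2\big]\le\theta_\TT\Var f(X).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:cons}.
\end{proof}

For independent features this is an identity, valid for models with arbitrary interactions. In that case the dissipation of energy described in \cite[\S3.3]{MKFR} is caused entirely by averaging, over the baseline and over binary refinements of the tree. The same two averages lead to the main inequality.

\begin{theorem}[\bf energy inequality]\label{thm:energy}
For every law of $X$ and every partition tree $\TT$,
\[
\Lambda(Ow^\TT,X)\le\theta_\TT.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:energy}.
\end{proof}

\begin{corollary}\label{cor:energy}
\begin{itemize}
\item[$(i)$] If $\|r_S-1\|_\infty\le\epsilon<1$ for all $S\in\cC(\TT)$, then the marginal operator of $Ow^\TT$ has norm at most $\frac{1+\epsilon}{1-\epsilon}$ on $L^2(P)$.
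\item[$(ii)$] If $N$ is partitioned into groups with $X_{S_1},\dots,X_{S_m}$ independent, then the Owen value of this partition satisfies $\Lambda\le\max_j\max_{R\subseteq S_j}\theta_R(X_{S_j})$.
\item[$(iii)$] Let $\cP$ be a partition of $N$ into nodes of $\TT$, and let $\theta_{\TT,\cP}$ be the largest $\theta_S$ over the cuts that are unions of blocks of $\cP$. Then the explanations based on $Ow^\TT$ satisfy
\[
\sum_{A\in\cP}\Big\|\sum_{i\in A}\oper_i[f]\Big\|_{L^2(\PP)}^2\le\theta_{\TT,\cP}\Var f(X).
\]
\end{itemize}
\end{corollary}
\begin{proof}
Part $(i)$ follows from Lemma \ref{lem:theta}. In $(ii)$, $P\otimes P$ is the product of the measures $P_{S_j}\otimes P_{S_j}$. A cut splits at most one group, and its swap preserves the factors of the other groups. In $(iii)$, each $A\in\cP$ is an interval of every order generated by $\TT$, so the contributions of its members telescope. Their sum is the recursive Owen explanation for the tree truncated at $\cP$, with the vectors $X_A$ as features. The cuts of the truncated tree are cuts of $\TT$, and the proof of Theorem \ref{thm:energy} applies unchanged to vector-valued features.
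\end{proof}

By $(ii)$, only the worst group matters, however many groups there are. The constant in $(iii)$ can only decrease as the dendrogram is sectioned closer to its root.

\begin{example}[\bf sharpness]
Let $X\in\{0,1\}^2$ equal $(1,1)$ with probability $\delta\le\frac14$ and each other point with probability $(1-\delta)/3$. There is only one tree, and $\theta_\TT=(1-\delta)/(3\delta)$. The model $f(x)=x_1x_2$ has variance at most $\delta$. At $(1,0)$ and $(0,1)$ we have $|\oper_1[f]-\oper_2[f]|=|\vme(\{1\})-\vme(\{2\})|\ge\frac13$, and hence $\oper_1[f]^2+\oper_2[f]^2\ge\frac1{18}$. Thus $\Lambda\ge(1-\delta)/(27\delta)=\theta_\TT/9$. So Theorem \ref{thm:energy} is sharp within a factor $9$ at every value of $\theta_\TT$.
\end{example}

\section{Marginal explanations under a fixed order}\label{sec:orders}

The value $Ow^\TT$ is an average of sequential values. One might therefore expect Theorem \ref{thm:energy} to hold for each of them, as \eqref{eq:cond} does. This fails arbitrarily close to independence.

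\begin{theorem}[\bf logarithmic instability]\label{thm:order}
Let $n\ge2$ and $0<\epsilon\le\frac12$.
\begin{itemize}
\item[$(i)$] Suppose $P$ has a density with values in $[1-\epsilon,1+\epsilon]$ relative to a product probability measure. Then every random-order value $h$ satisfies
\[
\Lambda(h,X)\le\frac{1+\epsilon}{1-\epsilon}\Big(1+\epsilon+\epsilon\sqrt{2\log(n+1)}\Big)^2.
\]
\item[$(ii)$] There is a law on the unit cube of $\R^n$, with Lebesgue density in $[1-\epsilon,1+\epsilon]$, for which
\[
\Lambda(\seq,X)\ge c\,(1+\epsilon^2\log n).
\]
Here $c>0$ is a universal constant.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:order}.
\end{proof}

The laws in $(ii)$ have $\theta_S\le(\frac{1+\epsilon}{1-\epsilon})^2$ for \emph{all} $S\subseteq N$. Thus no bound for $\Lambda(\seq,X)$ can depend on the odds ratios alone, or on the numbers $\|r_S\|_\infty$ alone. Efficiency and non-negative weights do not suffice for a marginal energy inequality.

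We now describe the source of the logarithm. Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a product probability measure, and let $I_A$ integrate out the coordinates in $A$. Define
\[
\Delta_k=I_{(k,n]}-I_{[k,n]},\qquad \nabla_k=I_{[1,k)}-I_{[1,k]},\qquad \Pi(g,q)=\sum_{a<b}\Delta_ag\cdot\nabla_bq.
\]
The $\Delta_k$ are mutually orthogonal projections in $L^2(\mu)$, and so are the $\nabla_k$. They give the forward and the backward martingale differences. The sum $\Pi$ is a discrete version of the two-sided stochastic integral of Pardoux and Protter \cite{PP}. It appears because the marginal densities of the unrevealed features form a backward martingale.

\begin{proposition}[\bf bilinear bound]\label{prop:bilinear}
All norms below are taken with respect to $\mu$.
\begin{itemize}
\item[$(i)$] For all complex $g,q\in L^2(\mu)$, we have $\|\Pi(g,q)\|_2\le\sqrt{2\log(n+1)}\,\|g\|_2\|q\|_2$.
\item[$(ii)$] Let $\mu$ be Lebesgue measure on the unit cube and $n\ge8$. There are real $g,q$ with $\|g\|_2\le1$, $\|q\|_\infty\le1$ and $\int q\,d\mu=0$ such that $\|\Pi(g,q)\|_2\ge c_0\sqrt{\log n}$, where $c_0>0$ is universal.
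\end{itemize}
\end{proposition}
\begin{proof}
See Appendices \ref{app:upper} and \ref{app:lower}.
\end{proof}

\section{Choosing the tree for a Markov random field}\label{sec:mrf}

We turn to features whose dependencies are local but may connect all of $N$. Let $G$ be a graph on $N$ with maximum degree at most $d\ge1$. We use the following hypotheses, with parameters $\beta,\kappa>0$ and $0<\eta\le\frac12$.
\begin{itemize}
\item[(H1)] Relative to a product probability measure, $P$ has density proportional to $\exp\sum_{ab\in E(G)}J_{ab}(x_a,x_b)$, where $|J_{ab}|\le\beta$.
\item[(H2)] For each edge $ab$, the total variation distance between $P_{\{a,b\}}$ and $P_{\{a\}}\otimes P_{\{b\}}$ is at least $\eta$. For each $i$, some event determined by $X_i$ has probability in $[\eta,1-\eta]$.
\item[(H3)] If changing coordinate $j$ changes a Borel function $\Phi$ by at most $c_j$, then for all $t>0$
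\[
\PP\big(\Phi(X)-\E\Phi(X)\ge t\big)\le\exp\Big(-\kappa t^2\Big/\sum_jc_j^2\Big).
\]
\end{itemize}

Hypothesis (H2) says that every edge represents an actual dependence, and (H3) expresses weak coupling. For a Markov chain whose kernels contract total variation by a factor $\gamma<1$, (H3) holds with $\kappa=2(1-\gamma)^2$ \cite{Paulin}. For a field whose Dobrushin matrix has row and column sums at most $\gamma<1$, it holds with $\kappa=(1-\gamma)^2/2$ \cite{Kulske}.

For example, all three hypotheses hold, uniformly in $n$, for a finite stationary Markov chain with positive transition matrix that is not i.i.d. They also hold for the zero-field Ising model on $G$ with $0<d\tanh\beta<1$. There (H2) follows from Griffiths' inequality $\E[X_aX_b]\ge\tanh\beta$.

\begin{definition}[\bf width]
The width $w(\TT)$ is the maximum, over $i\in N$, of the number of edges of $G$ whose endpoints lie in different blocks of $\cP_i$.
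\end{definition}

\begin{theorem}[\bf stability and width]\label{thm:mrf}
Under (H1)--(H3), every partition tree satisfies
\[
\frac{\eta^3e^{-4\beta d}}{72}\exp\Big(\frac{\kappa\eta^2}{72d}\big(w(\TT)-d\big)\Big)\le\Lambda(Ow^\TT,X)\le e^{4\beta w(\TT)}.
\]
The upper bound requires only (H1).
\end{theorem}
\begin{proof}
See Appendix \ref{app:mrf}.
\end{proof}

The \emph{edge ranking number} $\chi(G)$ \cite{IRV} is the tree-depth of the line graph of $G$. It equals $0$ if $G$ has no edges, and it is the maximum over the components if $G$ is disconnected. Otherwise $\chi(G)=1+\min_e\chi(G-e)$. Deleting an edge lowers $\chi$ by at most one. See \cite[Chapter 6]{NO} for these properties of tree-depth and for those used below.

\begin{corollary}[\bf optimal trees]\label{cor:opt}
\begin{itemize}
\item[$(i)$] We have $\min_\TT w(\TT)=\chi(G)$. Hence, under (H1)--(H3),
\[
c\,\chi(G)-C\le\min_\TT\log\Lambda(Ow^\TT,X)\le4\beta\chi(G),
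\]
where $c,C>0$ depend only on $d,\beta,\eta,\kappa$.
\item[$(ii)$] If $G$ is a path, the least width of a tree of depth at most $\ell$ lies between $\ell(n^{1/\ell}-1)$ and $\ell(\lceil n^{1/\ell}\rceil-1)$.
\end{itemize}
\end{corollary}
\begin{proof}
See Appendix \ref{app:opt}.
\end{proof}

For a Markov chain as above, taking $\ell=1$, $2$ and $\lceil\log_2n\rceil$ gives the following rates. The last is optimal among all trees, since $\ell(n^{1/\ell}-1)\ge\log n$.
\begin{center}
\begin{tabular}{lll}
\toprule
Game value & Grouping & $\Lambda$\\
\midrule
Shapley & none & $e^{\Theta(n)}$\\
best Owen & intervals of length about $\sqrt n$ & $e^{\Theta(\sqrt n)}$\\
best recursive Owen & repeated bisection & $n^{\Theta(1)}$\\
\bottomrule
\end{tabular}
\end{center}

A vertex can be isolated by deleting at most $d$ edges, and an edge can be removed by deleting one endpoint. So the tree-depth of $G$ itself satisfies $\operatorname{td}(G)-1\le\chi(G)\le d\operatorname{td}(G)$. For fixed parameters, some tree therefore has $\Lambda\le n^{O(1)}$ if and only if $\operatorname{td}(G)=O(\log n)$. This covers graphs of bounded treewidth. For the square grid with $n$ vertices, the optimum over all trees is $e^{\Theta(\sqrt n)}$.

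\begin{example}[\bf greedy clustering]
Take a Markov chain of symmetric signs whose neighbor correlations lie in $(\frac14,\frac12)$ and decrease strictly along the chain. Apply single linkage, with a dissimilarity that decreases strictly with pairwise mutual information. It merges $1$ with $2$, then adds $3$, then $4$, and so on. For this tree $\cP_1$ consists of singletons, so $w=n-1$ and $\Lambda=e^{\Theta(n)}$. Bisection gives $n^{\Theta(1)}$ on the same data. Merging the most dependent features first can thus be exponentially far from optimal.
\end{example}

\begin{remark}
Trees are not better than fixed orders for every law. For a Markov chain satisfying (H1), $r_{[1,k]}$ depends only on $(x_k,x_{k+1})$ and has conditional mean one given $X_{[1,k]}$. Hence
\[
\vme([1,k])-\vce([1,k])=\E\big[(r_{[1,k]}(X)-1)\,\seq_{k+1}[\vce]\mid X_{[1,k]}\big],\qquad 1\le k<n.
\]
Together with \eqref{eq:cond}, this gives $\Lambda(\seq,X)\le(1+2\max_k\|r_{[1,k]}-1\|_\infty)^2$. The order of the chain is stable uniformly in $n$, at the price of treating the features asymmetrically.
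\end{remark}

\section{Conclusion}\label{sec:concl}

The energy inequality of \cite{MKFR} extends to marginal explanations under every partition tree, at the cost of one odds ratio. The extension relies on the symmetry between siblings, and for a fixed order a logarithmic loss is unavoidable. For locally dependent features, the stability of a tree is governed by the dependencies cut along an entire path from the root to a leaf. This gives an objective for constructing dendrograms.

Two questions remain open here. Theorem \ref{thm:energy} is informative only when $r_S$ is bounded on both sides across the cuts, which excludes, for instance, correlated Gaussian features. An upper bound on $r_S$ suffices for the Shapley value (\S\ref{sec:works}), and we do not know whether it suffices for all trees. We also do not know whether the lower bound of Theorem \ref{thm:mrf} holds without (H3).

\appendix
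\section*{Appendix}

\section{On the energy inequality}

\subsection{Proof of Theorem \ref{thm:cons}}\label{app:cons}

We carry a weight from the leaves to the root and compare it with $P\otimes P$ only once, at the end. This avoids a loss at each level. Placing a maximal weight on the right side of an inequality is an idea of Fefferman and Stein \cite{FS}.

\emph{Step 1: a parallelogram identity.} Write $u=u_{x,x'}$. For each node $A$ define
\[
b_A(x,x')=\frac1{|\cU_A|}\sum_{S\in\cU_A}\big(u(S\cup A)-u(S)\big).
\]
Then $b_{\{i\}}=b_i$ and $b_N(x,x')=f(x)-f(x')$. Since $u_{\tau_R(x,x')}(S)=u_{x,x'}(S\triangle R)$ and $\cU_A$ is closed under symmetric differences,
\begin{equation}\label{eq:sym}
b_A\circ\tau_R=b_A\quad(R\in\cU_A),\qquad b_A\circ\tau_A=-b_A.
\end{equation}
Let $A$ have children $B$ and $C$. Then $\cU_B=\{S,\,S\cup C:S\in\cU_A\}$, and symmetrically for $\cU_C$. Moreover, $b_A\circ\tau_C$ is the average of $u(S\cup B)-u(S\cup C)$ over $S\in\cU_A$. Therefore $b_B=\frac12(b_A+b_A\circ\tau_C)$ and $b_C=\frac12(b_A-b_A\circ\tau_C)$, which gives
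\begin{equation}\label{eq:par}
b_B^2+b_C^2=\tfrac12\big(b_A^2+b_A^2\circ\tau_C\big).
\end{equation}

\emph{Step 2: the weights.} The probability measure $m=2^{-n}\sum_{S\subseteq N}\tau_S(P\otimes P)$ is invariant under every swap. (Its marginals are the measure $\tilde P_X$ of \cite{MKFR}.) Let $\rho=d(P\otimes P)/dm$, with $0\le\rho\le2^n$. The swaps of unions of blocks of $\cP_i$ form a group $\Gamma_i$. Put
\[
\rho_i=\frac1{|\Gamma_i|}\sum_{\tau\in\Gamma_i}\rho\circ\tau,\qquad \rho_A^+=\max_{i\in A}\rho_i,\qquad \rho_A^-=\min_{i\in A}\rho_i.
\]
Let $A$ have children $B$ and $C$. If $i\in B$, then $C$ is a block of $\cP_i$. If $i\in C$, then $C$ is a union of blocks of $\cP_i$. In both cases $\tau_C\in\Gamma_i$. Consequently $\rho_A^+$ and $\rho_A^-$ are $\tau_C$-invariant.

\emph{Step 3: induction.} We claim that every node $A$ satisfies
\begin{equation}\label{eq:ind}
\int b_A^2\,\rho_A^-\,dm\le\sum_{i\in A}\int b_i^2\,\rho\,dm\le\int b_A^2\,\rho_A^+\,dm.
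\end{equation}
At a leaf both inequalities are equalities, because $b_i^2$ is $\Gamma_i$-invariant by \eqref{eq:sym}. Suppose the claim holds for the children $B,C$ of $A$. Then
\[
\sum_{i\in A}\int b_i^2\rho\,dm\le\int(b_B^2+b_C^2)\,\rho_A^+\,dm=\int b_A^2\,\rho_A^+\,dm.
\]
The inequality uses $\rho_B^+,\rho_C^+\le\rho_A^+$. The equality uses \eqref{eq:par} and the $\tau_C$-invariance of $\rho_A^+\,dm$. The lower bound follows in the same way from $\rho_B^-,\rho_C^-\ge\rho_A^-$.

Finally, $\rho\circ\tau_S$ is the density of $\tau_S(P\otimes P)$ relative to $m$, and every element of $\Gamma_i$ is the swap of a cut. By Lemma \ref{lem:theta}$(i)$, $\theta_\TT^{-1}\rho\le\rho_N^-\le\rho_N^+\le\theta_\TT\rho$ holds $m$-almost everywhere. Take $A=N$ in \eqref{eq:ind} and use $\int b_N^2\rho\,dm=2\Var f(X)$. \qed

\subsection{Proof of Theorem \ref{thm:energy}}\label{app:energy}

We may assume $\theta_\TT<\infty$. First let $\TT$ be binary. Since $N\setminus\{i\}\in\cU_i$, \eqref{eq:sym} gives $b_i(x',x)=-b_i(x,x')$. Put $\phi(x)=\E\,b_i(x,X')$, so that $\phi(X)=\oper_i[f]$. By antisymmetry, $\E\phi(X)=0$ and
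\[
\E\big[b_i(X,X')\,(\phi(X)-\phi(X'))\big]=2\E\phi(X)^2=\E(\phi(X)-\phi(X'))^2.
\]
The Cauchy--Schwarz inequality yields $\|\oper_i[f]\|^2_{L^2(\PP)}\le\frac12\E\,b_i(X,X')^2$. Now apply Theorem \ref{thm:cons}.

For a general $\TT$, construct a random binary tree $\TT'$ as follows. For each $k\ge2$ fix a binary tree with $k$ leaves. Replace each node of $\TT$ having $k$ children by a copy of that tree, and attach the children to its leaves by a uniform random bijection, independently over nodes.

In the order generated by $\TT'$, the children of an original node appear according to the composition of this bijection with an independent permutation. They are therefore in uniform order, independently over nodes. Thus $Ow^\TT=\E_{\TT'}Ow^{\TT'}$.

For each $i$, every block of the partition $\cP_i$ of $\TT'$ is a union of blocks of the partition $\cP_i$ of $\TT$. Hence $\cC(\TT')\subseteq\cC(\TT)$ and $\theta_{\TT'}\le\theta_\TT$. The binary case and Jensen's inequality complete the proof. \qed

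\section{On fixed orders}

In this section, unmarked norms, inner products and expectations refer to $\mu$.

\subsection{Proof of Proposition \ref{prop:bilinear}$(i)$}\label{app:upper}

Take $f,g,q$ of norm at most one. For $a<b$ let
\[
R_{ab}=(\mathrm{Id}-I_{\{a\}})\,I_{(a,b)}\,(\mathrm{Id}-I_{\{b\}}).
\]
This is the orthogonal projection onto the Efron--Stein components \cite{ES} whose index set contains $a$ and $b$ and nothing between them.

Fix $t$. The projections $R_{ab}$ with $a<t\le b$ are mutually orthogonal. Indeed, if two such pairs have $a<a'$, then $a'\in(a,b)$, so $R_{ab}R_{a'b'}$ contains the factor $I_{\{a'\}}(\mathrm{Id}-I_{\{a'\}})=0$. The case $b\ne b'$ is symmetric. With $z_{ab}=\|R_{ab}f\|_2$, we obtain
\begin{equation}\label{eq:corner}
\sum_{a<t\le b}z_{ab}^2\le1\qquad\text{for each }t.
\end{equation}

Put $\alpha_a=\|\Delta_ag\|_2$ and $\gamma_b=\|\nabla_bq\|_2$, so that $\sum\alpha_a^2\le1$ and $\sum\gamma_b^2\le1$. The function $\Delta_ag$ depends only on $x_{[1,a]}$ and has mean zero in $x_a$. The function $\nabla_bq$ depends only on $x_{[b,n]}$ and has mean zero in $x_b$. For $a<b$, their product thus has norm $\alpha_a\gamma_b$ and lies in the range of $R_{ab}$. With the weights $\lambda_{ab}=\sum_{a<t\le b}(\gamma_t^2+1/n)$,
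\[
|\langle f,\Pi(g,q)\rangle|\le\sum_{a<b}z_{ab}\alpha_a\gamma_b\le\Big(\sum_{a<b}z_{ab}^2\lambda_{ab}\Big)^{1/2}\Big(\sum_a\alpha_a^2\sum_{b>a}\frac{\gamma_b^2}{\lambda_{ab}}\Big)^{1/2}.
\]
By \eqref{eq:corner}, the first sum on the right is at most $\sum_t(\gamma_t^2+1/n)\le2$. For each $a$,
\[
\sum_{b>a}\frac{\gamma_b^2}{\lambda_{ab}}\le\sum_{b>a}\frac{\gamma_b^2}{1/n+\sum_{a<t\le b}\gamma_t^2}\le\int_{1/n}^{1+1/n}\frac{ds}{s}=\log(n+1).
\]
Taking the supremum over $f$ proves the bound. \qed

\subsection{Proof of Proposition \ref{prop:bilinear}$(ii)$}\label{app:lower}

Unused coordinates do not change $\Pi$, so we may assume $n=2^{L+1}$ with $L\ge2$. Put $\zeta_k=e^{2\pi\ii x_k}$. To \emph{rotate} a set of coordinates by $\omega$, where $|\omega|=1$, is to multiply the corresponding $\zeta_k$ by $\omega$. Rotations preserve $\mu$. Choose $\delta\in(0,\pi/2)$ with $\sin^2\delta=1/L$.

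We use a doubling recursion in the style of Rudin and Shapiro \cite{Rudin}. Alongside the two arguments of $\Pi$ we build a test function of modulus one. At each scale its phase is turned by $\pm\delta$. This gains correlation of order $\delta$ and loses only a fraction of order $\delta^2$ of the correlation already obtained.

\emph{Step 1: construction.} For $0\le l\le L$ we define bounded complex functions $F_l,U_l,V_l$ of $2^{l+1}$ coordinates. Start with $F_0=1$, $U_0=\zeta_1$ and $V_0=\bar\zeta_2$. In passing from $l$ to $l+1$, one prime denotes a level-$l$ function evaluated on the left half of the coordinates, and two primes denote it evaluated on the right half. Set
\[
U_{l+1}=\frac{U'+F'U''}{\sqrt2},\qquad V_{l+1}=\frac{V'F''+V''}{\sqrt2},\qquad F_{l+1}=F'F''e^{\ii\delta\sigma},
\]
where $\sigma=\operatorname{sgn}\operatorname{Im}Z$ and $Z=U'V''\,\overline{F'F''}$.

Clearly $|F_l|=1$. By induction, rotating all coordinates by $\omega$ sends $(F_l,U_l,V_l)$ to $(F_l,\omega U_l,\bar\omega V_l)$. In particular, $\E U_l=\E V_l=0$.

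\emph{Step 2: moments.} Rotating the right half fixes $U'$ and multiplies $F'U''$ by $\omega$. Also, $|U'|$ and $|F'U''|=|U''|$ are independent. Averaging over $\omega$ gives
\[
\E|U_{l+1}|^2=\E|U_l|^2=1,\qquad \E|U_{l+1}|^4=\tfrac14\big(2\E|U_l|^4+4\big).
\]
Hence $\E|U_l|^4\le2$. H\"older's inequality $\E|U_l|^2\le(\E|U_l|)^{2/3}(\E|U_l|^4)^{1/3}$ then gives $\E|U_l|\ge2^{-1/2}$. The same rotation shows inductively that $U_l\ne0$ almost surely. All these statements hold for $V_l$ too, by rotating the left half.

\emph{Step 3: a recursion for $\Pi$.} Let $A_l=\Pi(U_l,V_l)$, so $A_0=\zeta_1\bar\zeta_2$. Since $U''$ and $V'$ have mean zero,
\[
\sqrt2\,\Delta_aU_{l+1}=\begin{cases}\Delta_aU',&a\text{ in the left half},\\ F'\Delta_aU'',&a\text{ in the right half},\end{cases}
\qquad
\sqrt2\,\nabla_bV_{l+1}=\begin{cases}F''\nabla_bV',&b\text{ in the left half},\\ \nabla_bV'',&b\text{ in the right half}.\end{cases}
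\]
Split the pairs $a<b$ according to the halves that contain them. This gives
\[
A_{l+1}=\tfrac12\big(A'F''+F'A''+U'V''\big).
\]
The function $Y_l=A_l\overline{F_l}$ is therefore invariant under rotation of all its coordinates, and
\[
Y_{l+1}=\tfrac12\big(Y'+Y''+Z\big)e^{-\ii\delta\sigma}.
\]
Rotating the left half fixes $Y'$ and $Y''$ and multiplies $Z$, which is almost surely nonzero, by $\omega$. The average of $e^{-\ii\delta\sigma}$ over $\omega$ is $\cos\delta$, and the average of $Ze^{-\ii\delta\sigma}$ is $\frac2\pi|Z|\sin\delta$. Since $\E Y_0=0$, all the numbers $\E Y_l$ are real, and
\[
\E Y_{l+1}=\cos\delta\;\E Y_l+\frac{\sin\delta}{\pi}\,\E|U_l|\,\E|V_l|\ge\cos\delta\;\E Y_l+\frac{\sin\delta}{2\pi}.
\]
For $l<L$ we have $\cos^l\delta\ge(1-1/L)^{(L-1)/2}\ge e^{-1/2}$. Therefore
\[
\|\Pi(U_L,V_L)\|_2\ge\E Y_L\ge\frac{\sqrt L}{2\pi\sqrt e}\ge\frac{\sqrt L}{11}.
\]

\emph{Step 4: truncation.} Let $V=V_L\one_{\{|V_L|\le64\}}$. Rotation shows that $\E V=0$, and Step 2 gives $\|V_L-V\|_2\le\sqrt2/64$. Since $\log(n+1)\le2L$, part $(i)$ yields
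\[
\|\Pi(U_L,V_L-V)\|_2\le2\sqrt L\cdot\frac{\sqrt2}{64}\le\frac{\sqrt L}{22}.
\]
Hence $\|\Pi(U_L,V)\|_2\ge\sqrt L/22$. By bilinearity, some $g\in\{\operatorname{Re}U_L,\operatorname{Im}U_L\}$ and some $q\in\{\operatorname{Re}V/64,\operatorname{Im}V/64\}$ satisfy $\|\Pi(g,q)\|_2\ge\sqrt L/(4\cdot64\cdot22)$. These functions have all the required properties. \qed

\subsection{Proof of Theorem \ref{thm:order}}\label{app:order}

Write $dP=(1+q)\,d\mu$, where $|q|\le\epsilon$ and $\int q\,d\mu=0$. The law of $X_{(k,n]}$ has density $1+q_k$, with $q_k=I_{[1,k]}q=\sum_{b>k}\nabla_bq$. Thus $\vme([1,k])=I_{(k,n]}[(1+q_k)f]$. Since $q_{k-1}=q_k+\nabla_kq$, the sequential explanations, viewed as functions of $x$, are
\begin{equation}\label{eq:dec}
\oper_k[f]=\Delta_kf+\Delta_k(q_kf)-I_{[k,n]}[f\,\nabla_kq].
\end{equation}

Regard each of the three terms as an operator from $L^2(\mu)$ to $L^2(\mu)^n$. The first has norm at most one. For the third, $\nabla_kq$ depends only on $x_{[k,n]}$, so the Cauchy--Schwarz inequality gives $\|I_{[k,n]}[f\nabla_kq]\|_2\le\|f\|_2\|\nabla_kq\|_2$. Its norm is therefore at most $\|q\|_2\le\epsilon$.

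The ranges of the $\Delta_k$ are orthogonal, so the second term has the same norm as $f\mapsto\sum_k\Delta_k(q_kf)$. The adjoint of this map is $g\mapsto\sum_kq_k\Delta_kg=\Pi(g,q)$. Let $K$ be its norm.

Passing from $\mu$ to $P$ changes an operator norm by a factor of at most $s=\sqrt{(1+\epsilon)/(1-\epsilon)}$. Hence \eqref{eq:dec} gives
\begin{equation}\label{eq:two}
s^{-1}(K-1-\epsilon)\le\sqrt{\Lambda(\seq,X)}\le s\,(K+1+\epsilon).
\end{equation}
Proposition \ref{prop:bilinear}$(i)$ gives $K\le\epsilon\sqrt{2\log(n+1)}$, which proves $(i)$ for $\seq$. The hypothesis is invariant under relabeling, so the bound holds for every fixed order. Jensen's inequality extends it to random orders.

For $(ii)$, let $n\ge8$ and take $q$ to be $\epsilon$ times the bounded function from Proposition \ref{prop:bilinear}$(ii)$. By \eqref{eq:two} and $\Lambda\ge1$,
\[
c_0\epsilon\sqrt{\log n}\le K\le\sqrt{3\Lambda}+\tfrac32\le4\sqrt\Lambda.
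\]
Together with $\Lambda\ge1$, this proves the claim. For $n<8$, the bound $\Lambda\ge1$ suffices. \qed

\section{On Markov random fields}

\subsection{Proof of Theorem \ref{thm:mrf}}\label{app:mrf}

\emph{Upper bound.} Let $\partial S$ be the set of edges between $S$ and $-S$. Removing their terms from the density in (H1) leaves a product across $(S,-S)$, and changes the density by a factor between $e^{-\beta|\partial S|}$ and $e^{\beta|\partial S|}$. By Lemma \ref{lem:theta}$(ii)$,
\begin{equation}\label{eq:boundary}
\theta_S\le e^{4\beta|\partial S|}.
\end{equation}
Every cut has $|\partial S|\le w(\TT)$, so Theorem \ref{thm:energy} gives the bound.

\emph{Lower bound.} As in the attack of Slack et al.\ \cite{Slack}, we use a model that recognizes the hybrid observations on which the explainer evaluates it.

Let $i$ attain the width. Let $D$ be the set of edges that join different blocks of $\cP_i$ and are not incident to $i$. Then $k=|D|\ge w(\TT)-d$. If $k=0$, the claim follows from $\Lambda\ge1$, so assume $k\ge1$.

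By (H2), each $e=ab\in D$ has an indicator function $\psi_e(x_a,x_b)$ whose mean under $P_{\{a\}}\otimes P_{\{b\}}$ exceeds its mean under $P$ by at least $\eta$. Define
\[
\Phi=\frac1k\sum_{e\in D}\Big(\psi_e-\int\psi_e\,dP\Big),\qquad B=\{\Phi\ge\eta/6\}.
\]
Changing coordinate $j$ changes $\Phi$ by at most $c_j=\deg_D(j)/k$, and $\sum_jc_j^2\le2d/k$. By (H3),
\begin{equation}\label{eq:rare}
P(B)\le\exp\big(-\kappa\eta^2k/(72d)\big).
\end{equation}

Let $S=S_i^\pi$ be the random set of predecessors of $i$, and let $\bar Q=\E_\pi Q_S$. A block of $\cP_i$ other than $\{i\}$ lies in $S$ exactly when it precedes its sibling containing $i$. Two such blocks are thus separated by $S$ with probability $\frac12$ if their parents differ, and with probability $\frac13$ if they have the same parent. So every $e\in D$ belongs to $\partial S$ with probability at least $\frac13$.

Under $Q_S$, the endpoints of an edge in $\partial S$ are independent with their original marginals. The endpoints of any other edge have the same joint law as under $P$. Therefore $\int\Phi\,d\bar Q\ge\eta/3$. Since $\Phi\le1$, it follows that $\bar Q(B)\ge\eta/6$.

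By (H2), choose an indicator $\xi(x_i)$ with $\Var\xi(X_i)\ge\eta/2$, and put $f(x)=\xi(x_i)\one_B(x)$. The set $B$ does not involve coordinate $i$. Hence, as a function of $x$,
\[
\oper_i[f]=\xi(x_i)\,\alpha(x_{-i})-\gamma(x_{-i}),
\]
where $\alpha(x_{-i})=\E_\pi\E\,\one_B(x_S,X'_{-S})$ and $\gamma(x_{-i})=\E_\pi\E f(x_S,X'_{-S})$. Note that $\int\alpha\,dP=\bar Q(B)$.

Lemma \ref{lem:theta}$(i)$ and \eqref{eq:boundary} give $P\ge e^{-4\beta d}Q_{\{i\}}$. Integrating first in $x_i$, we obtain
\[
\|\oper_i[f]\|^2_{L^2(\PP)}\ge e^{-4\beta d}\Var\xi(X_i)\int\alpha^2\,dP\ge e^{-4\beta d}\,\frac\eta2\,\bar Q(B)^2\ge\frac{\eta^3e^{-4\beta d}}{72}.
\]
Since $\Var f(X)\le P(B)$, the lower bound follows from \eqref{eq:rare}. \qed

\subsection{Proof of Corollary \ref{cor:opt}}\label{app:opt}

$(i)$ Let the root of $\TT$ have children $A_1,\dots,A_k$ with subtrees $\TT_1,\dots,\TT_k$. Suppose $s$ edges join different children. Then $w(\TT)=s+\max_jw(\TT_j)$, where $w(\TT_j)$ refers to the induced graph $G[A_j]$. Deleting those $s$ edges shows that $\chi(G)\le s+\max_j\chi(G[A_j])$. By induction, $\chi(G)\le w(\TT)$.

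For the converse, use induction on the number of vertices plus edges. A single vertex has width zero. If $G$ is disconnected, take its components as the children of the root and use an optimal tree in each. If $G$ is connected and has an edge, choose $e$ with $\chi(G-e)=\chi(G)-1$ and take an optimal tree for $G-e$. Restoring $e$ raises its width by at most one. Thus $\min_\TT w(\TT)=\chi(G)$, and Theorem \ref{thm:mrf} gives the stated bounds.

$(ii)$ Descend from the root to a leaf $i$, always entering a largest child. Let $k_1,\dots,k_\ell$ be the numbers of children of the nodes passed, padded with ones if necessary. Then $\prod_sk_s\ge n$. The partition $\cP_i$ has $1+\sum_s(k_s-1)$ blocks, and $G$ is connected. Hence, by the inequality of arithmetic and geometric means,
\[
w(\TT)\ge\sum_s(k_s-1)\ge\ell(n^{1/\ell}-1).
\]
For the upper bound, let $k=\lceil n^{1/\ell}\rceil$. Split the path into $k$ intervals whose lengths differ by at most one, or into singletons if it has fewer than $k$ vertices, and repeat within each interval. The resulting tree has depth at most $\ell$, and at most $k-1$ edges join different children of any node. \qed

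\begin{thebibliography}{99}
\bibitem{ES} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9 (1981), 586--596.
\bibitem{FS} C. Fefferman and E. M. Stein. Some maximal inequalities. \emph{Amer. J. Math.} 93 (1971), 107--115.
\bibitem{Frye} C. Frye, C. Rowat and I. Feige. Asymmetric Shapley values: incorporating causal knowledge into model-agnostic explainability. \emph{NeurIPS}, 2020.
\bibitem{IRV} A. V. Iyer, H. D. Ratliff and G. Vijayan. On an edge ranking problem of trees and graphs. \emph{Discrete Appl. Math.} 30 (1991), 43--52.
\bibitem{KS} A. Karakulev and P. Singh. When does learning to predict imply learning to explain? Sharp guarantees for global feature importance. arXiv:2612.43029.
\bibitem{Kulske} C. K\"ulske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. \emph{Comm. Math. Phys.} 239 (2003), 29--51.
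\bibitem{LCL} C. Lin, I. Covert and S.-I. Lee. On the robustness of removal-based feature attributions. \emph{NeurIPS}, 2023. arXiv:2306.07462.
\bibitem{LL} S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. \emph{NeurIPS}, 2017.
\bibitem{MKFR} A. Miroshnikov, K. Kotsiopoulos, K. Filom and A. Ravi Kannan. Stability theory of game-theoretic group feature explanations for machine learning models. arXiv:2102.10878.
\bibitem{Moehle} N. Moehle, S. Boyd and A. Ang. Portfolio performance attribution via Shapley value. arXiv:2102.05799.
\bibitem{NO} J. Ne\v{s}et\v{r}il and P. Ossona de Mendez. \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.
\bibitem{Owen} G. Owen. Values of games with a priori unions. In \emph{Mathematical Economics and Game Theory}, Springer, 1977, 76--88.
\bibitem{PP} E. Pardoux and P. Protter. A two-sided stochastic integral and its calculus. \emph{Probab. Theory Related Fields} 76 (1987), 15--49.
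\bibitem{Paulin} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20 (2015), no. 79.
\bibitem{BPT} M. Rashid, E. G. Amparore, E. Ferrari and D. Verda. ShapBPT: image feature attributions using data-aware binary partition trees. arXiv:2602.07047.
\bibitem{Rudin} W. Rudin. Some theorems on Fourier coefficients. \emph{Proc. Amer. Math. Soc.} 10 (1959), 855--859.
\bibitem{Shapley} L. S. Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953, 307--317.
\bibitem{Slack} D. Slack, S. Hilgard, E. Jia, S. Singh and H. Lakkaraju. Fooling LIME and SHAP: adversarial attacks on post hoc explanation methods. \emph{AIES}, 2020.
\bibitem{SN} M. Sundararajan and A. Najmi. The many Shapley values for model explanation. \emph{ICML}, 2020.
\bibitem{Weber} R. J. Weber. Probabilistic values for games. In \emph{The Shapley Value}, Cambridge University Press, 1988, 101--119.
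\bibitem{Winter} E. Winter. A value for cooperative games with levels structure of cooperation. \emph{Internat. J. Game Theory} 18 (1989), 227--240.
\bibitem{OShap} X. Zhou, C. Xiao and Y. Weng. Owen-based semantics and hierarchy-aware explanation (O-Shap). arXiv:2602.17107.
\end{thebibliography}

\end{document}
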